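# Performance Limits of Linear Distributed LMS Algorithms over Reciprocal Links with Unknown Gains

Claude

*Autonomous unpublished manuscript*

**Abstract.** The consensus-based distributed least mean-square (D-LMS) algorithm is asymptotically unbiased in the presence of additive link noise. This paper determines how far that robustness extends when each link also has an unknown constant gain in $[1-\delta,1+\delta]$, equal in both directions. D-LMS itself fails under any nonzero gain error. Lower bounds are proved for all linear constant-coefficient algorithms that send $m$ parameter-sized vectors per link direction and iteration.

For a scalar parameter observed by one sensor of a tree, the least worst-case relative bias $d$ hops away is exactly $\tanh(d\operatorname{artanh}Z_m)$, where $Z_m$ is a Zolotarev number of order $\delta^{2m}$. On a fixed general network, the optimum for one designated sensor has order $\delta^{2m\kappa}$, where $\kappa$ is the size of the smallest cut separating it from the observer. Between opposite corners of a square grid, the optimum has order $Z_m^2$ at every grid size, provided $Z_m\le1/576$. Finally, when all regressor covariances are positive definite, a fully distributed variant of D-LMS with small step-sizes converges in the mean to within $O(\delta^m)$ of the global LMS estimator. This order is optimal on networks with a one-link cut.

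## 1. Introduction

Sensors in an ad hoc wireless network can estimate a common parameter by exchanging analog messages with their neighbors. The D-LMS algorithm of Mateos, Schizas, and Giannakis [1] exchanges Lagrange multipliers as well as local estimates. As in [2], the second exchange protects against additive receiver noise: for small step-sizes, the estimates are asymptotically unbiased and have bounded mean-square error [1, Propositions 6 and 10]. These guarantees assume that every link has gain exactly one. An analog link is calibrated only to some tolerance.

Earlier work deals with link gains by measuring them or dividing them out. Abdolee, Champagne, and Sayed [4] add channel equalizers to diffusion LMS [3]. Scutari and Barbarossa [5] remove the channel-induced bias of a consensus scheme by a compensation step. Closest to the present link model, Charalambous, Chen, and Hadjicostis [6] obtain exact averages over unknown positive reciprocal gains when noise is negligible. They divide by received reference signals, which is a nonlinear operation. Limits of local linear feedback are known for additive disturbances [7]. We know of no corresponding limit for unknown gains.

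The present paper establishes such limits. Section 3 shows that a single inexact link makes the mean D-LMS estimates either unbounded or zero on time average. Sections 4 and 5 bound the accuracy of every linear constant-coefficient algorithm, whatever its memory size and its knowledge of the network. Section 6 gives matching constructions. The main conclusions are as follows.

1. For a scalar parameter, the errors forced by disjoint cuts accumulate, and the resulting bound is exact on trees with one informative sensor.
2. Parallel routes raise the order of accuracy to the min-cut value. Across a square grid with $Z_m$ small, they stop the accumulation altogether.
3. With the per-link traffic of D-LMS, a fully distributed algorithm has bias $O(\delta^4)$ under the linear data model. In general this order cannot be improved.

The lower bounds start from a symmetry. Negating the gains on a cut negates every response across that cut, so an accurate algorithm must compute a rational approximation of a sign function. For one cut, this leads to a problem solved by Zolotarev [8, 9]. For many cuts, we prove an exact product theorem for such approximations (Proposition 5). Its proof combines one-variable dual certificates, a strategy used by Sherstov [10] for a different problem.

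The constructions borrow the low sensitivity of lossless two-ports from wave digital filters [11], and their composition rules are those of Ising correlations. The grid construction is modeled on edge transport in the Chalker–Coddington network [12].

*Notation.* The vector $\mathbf s$ stacks the local vectors $\mathbf s_j\in\mathbb R^p$. The matrix $\mathbf L$ is the Kronecker product of the graph Laplacian with $\mathbf I_p$, and $\mathbf X$ swaps the signals at the two ends of a link. A *cut* is the set of links joining a nonempty proper subset of the sensors to its complement. A matrix is *stable* if its spectral radius is below one.

## 2. Network Model and Problem Statement

Sensors $1,\dots,J$ form a connected undirected graph, and $\mathcal N_j$ is the set of neighbors of $j$, excluding $j$. A vector sent over link $\{i,j\}$ is multiplied by an unknown constant

$$g_{ij}=g_{ji}\in\mathcal I:=[1-\delta,1+\delta],\qquad 0<\delta<1,$$

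and then corrupted by additive noise. At time $t$, sensor $j$ acquires a regressor $\mathbf h_j(t)\in\mathbb R^p$ and a scalar $x_j(t)$. Write $\mathbf R_j:=E[\mathbf h_j\mathbf h_j^T]$ and $\mathbf r_j:=E[\mathbf h_jx_j]$. The following is assumed throughout.

**(a1)** *The data are i.i.d. in time with finite fourth moments, and $\mathbf R:=\sum_j\mathbf R_j\succ\mathbf 0$. Link noise is zero-mean, i.i.d. in time, of finite variance, and independent of the data.*

As in [1], the target is the global LMS estimator

$$\hat{\mathbf s}:=\arg\min_{\mathbf u}\sum_jE[(x_j-\mathbf h_j^T\mathbf u)^2]=\sum_j\boldsymbol\theta_j,\qquad \boldsymbol\theta_j:=\mathbf R^{-1}\mathbf r_j. \tag{1}$$

Some results also use the linear model.

**(a2)** *$x_j(t)=\mathbf h_j^T(t)\mathbf s_0+\epsilon_j(t)$, with zero-mean noise independent of the regressors.*

Under (a2), $\mathbf r_j=\mathbf R_j\mathbf s_0$ and $\hat{\mathbf s}=\mathbf s_0$. Sensor $j$ is called *informative* if $\mathbf R_j\ne\mathbf 0$.

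Let $\boldsymbol\xi_j(t)$ be the mean of the finitely many variables that sensor $j$ stores or computes in iteration $t$, with $\boldsymbol\xi_j(-1)=\mathbf 0$. An algorithm is *linear with budget $m$* if

$$\begin{aligned}\boldsymbol\xi_j(t)&=\mathbf A_j\boldsymbol\xi_j(t-1)+\mathbf A'_j\boldsymbol\xi_j(t)+\sum_{i\in\mathcal N_j}g_{ij}\mathbf B_{ji}\boldsymbol\xi_i(t)+\mathbf D_j\mathbf r_j,\\ E[\mathbf s_j(t)]&=\mathbf C_j\boldsymbol\xi_j(t),\qquad \operatorname{rank}\mathbf B_{ji}\le mp,\end{aligned} \tag{2}$$

and the dependencies within an iteration are acyclic. The rank condition holds when at most $mp$ scalars cross each link in each direction per iteration. The matrices are real and constant. They may depend on the graph, on $\delta$, and on all the $\mathbf R_i$, but not on the gains or the $\mathbf r_i$.

The figures of merit are

$$\begin{aligned}\beta_j&:=\sup_{\mathbf g}\sup_{\|\mathbf s_0\|=1}\limsup_{t\to\infty}\|E[\mathbf s_j(t)]-\mathbf s_0\| &&\text{under (a2)},\\ \beta_{\rm net}&:=\sup_{\mathbf g}\sup_{\|\boldsymbol\theta\|=1}\limsup_{t\to\infty}\|E[\mathbf s(t)]-\mathbf 1_J\otimes\hat{\mathbf s}\| &&\text{when all }\mathbf R_j\succ\mathbf 0.\end{aligned} \tag{3}$$

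The first matters when a sensor depends on others for information. If all $\mathbf R_j\succ\mathbf 0$, as in [1], isolated LMS filters are already unbiased under (a2). The second then measures whether the network actually solves (1).

*Remark 1 (Scope).* Under (a1), an LMS correction has mean $\mathbf r_j-\mathbf R_jE[\mathbf s_j]$. Hence (2) covers D-LMS with $m=2$. It covers the ideal-link variant in [1] and diffusion LMS [3] with $m=1$. Periodic schedules are covered by counting messages per period. Schemes that divide by received pilots are outside the class.

## 3. D-LMS with Unknown Link Gains

With bars denoting means, recursions (13)–(14) of [1] become

$$\begin{aligned}\bar{\mathbf v}_j^i(t)&=\bar{\mathbf v}_j^i(t-1)+\tfrac c2\big(\bar{\mathbf s}_j(t)-g_{ij}\bar{\mathbf s}_i(t)\big),\\ \bar{\mathbf s}_j(t+1)&=\bar{\mathbf s}_j(t)+\mu_j\Big[2\mathbf r_j-2\mathbf R_j\bar{\mathbf s}_j(t)-\sum_{i\in\mathcal N_j}\big(\bar{\mathbf v}_j^i(t)-g_{ij}\bar{\mathbf v}_i^j(t)\big)\\&\hspace{7em}-c\sum_{i\in\mathcal N_j}\big(\bar{\mathbf s}_j(t)-g_{ij}\bar{\mathbf s}_i(t)\big)\Big].\end{aligned} \tag{4}$$

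**Proposition 2.** *Suppose some link has gain different from one. For all $c,\mu_j>0$ and every initialization, either $\bar{\mathbf s}(t)$ is unbounded or $t^{-1}\sum_{\tau<t}\bar{\mathbf s}(\tau)\to\mathbf 0$. Thus the only possible limit of the mean estimates is zero, whatever the data.*

*Proof.* Let $\mathbf F$ map $\mathbf s$ to the vectors $\mathbf s_j-g_{ij}\mathbf s_i$, indexed by ordered pairs of neighbors. If $\mathbf{Fs}=\mathbf 0$, then $(1-g_{ij}^2)\mathbf s_j=\mathbf 0$ on every link. So $\mathbf s$ vanishes at the ends of the inexact link, and by connectivity everywhere. Hence $\mathbf F^T\mathbf F\succ\mathbf 0$.

The multiplier term in (4) is $\mathbf F^T\bar{\mathbf v}(t)$. If $\bar{\mathbf s}$ is bounded, the second recursion shows that this term is bounded. By the first recursion, it equals a constant plus $\frac c2\mathbf F^T\mathbf F\sum_{\tau\le t}\bar{\mathbf s}(\tau)$. The partial sums are therefore bounded. □

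## 4. Analysis Preliminaries

### 4.1. Zolotarev Numbers

Define

$$Z_k:=\inf_\psi\frac{\sup_{\mathcal I}|\psi|}{\inf_{-\mathcal I}|\psi|}, \tag{5}$$

where $\psi$ ranges over ratios of polynomials of degree at most $k$. Two classical facts will be used; see [8, §§50–51] and [9, Section 3].

**(Z1)** There are distinct $\omega_1,\dots,\omega_k$ in the interior of $\mathcal I$ such that

$$\phi_k(y):=\prod_{i=1}^k\frac{\omega_i-y}{\omega_i+y}$$

satisfies $|\phi_k|\le\sqrt{Z_k}$ on $\mathcal I$. Equality holds at $k+1$ points that interlace the $\omega_i$.

**(Z2)** Let $\vartheta:=(1-\delta)/(1+\delta)$ and $q:=\exp\big(-\pi K(\vartheta)/K(\sqrt{1-\vartheta^2})\big)$, where $K$ is the complete elliptic integral of the first kind. Then $q^{2k}\le Z_k\le4q^{2k}$.

Since $\sqrt{Z_1}=\delta/(1+\sqrt{1-\delta^2})$, it follows that $\delta/4\le q\le\delta$. Set $\Lambda_k:=(1+Z_k)/(1-Z_k)$.

### 4.2. Rational Form of the Steady State

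Fix pairwise disjoint cuts $\mathcal C_1,\dots,\mathcal C_L$. Give every link of $\mathcal C_\ell$ the gain $y_\ell$, and give all other links gain one. The following lemma is proved in Appendix A. It allows unstable or marginally stable internal variables, such as the D-LMS multipliers.

**Lemma 3.** *In (2), let $\mathbf r$ depend linearly on an input $\mathbf u\in\mathbb R^d$, and let $\mathbf o(t)\in\mathbb R^d$ be a subvector of $E[\mathbf s(t)]$. Suppose $\limsup_t\|\mathbf o(t)-\mathbf T_0\mathbf u\|\le\beta\|\mathbf u\|$ for all $\mathbf u$ and all $\mathbf y\in\mathcal I^L$, with $\beta<\infty$. Then there are a real polynomial $Q\not\equiv0$ and a real rational matrix $\mathbf T(\mathbf y)$ with these properties.*

*(i) $\|\mathbf T(\mathbf y)-\mathbf T_0\|\le\beta$ at all points of $\mathcal I^L$ where $Q\ne0$.*

*(ii) For every constant matrix $\mathbf S$, both $Q$ and $Q\det(\mathbf S-\mathbf T)$ are polynomials of degree at most $2mp|\mathcal C_\ell|$ in $y_\ell$.*

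*(iii) An entry of $\mathbf T$ is odd in $y_\ell$ if its input enters only on the side of $\mathcal C_\ell$ opposite its output. It is even if its input enters only on the same side.*

### 4.3. A Product Theorem for Rational Approximation

The first step is a dual certificate for one variable. Write $\nu(A):=\int A\,d\nu$.

**Lemma 4.** *There are positive measures $\nu_+,\nu_-$ on $\mathcal I$, whose supports together consist of $2k+1$ points, such that*

$$\nu_+(Q)=\nu_-(Q),\qquad \nu_+(P)=\Lambda_k\,\nu_-(P) \tag{6}$$

*for every even polynomial $Q$ and every odd polynomial $P$ of degree at most $2k$.*

*Proof.* List the extremal points and the zeros in (Z1) as $x_0<\dots<x_{2k}$, so that the zeros have odd indices. Let $l_j$ be the Lagrange basis for these nodes. Since $-x_i<x_0$, the number $W_{ij}:=(-1)^jl_j(-x_i)$ is positive. Every polynomial $A$ of degree at most $2k$ satisfies

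$$A(-x_i)=\sum_jW_{ij}(-1)^jA(x_j).$$

By Perron's theorem, $\mathbf W$ has a positive left eigenvector $\mathbf w$, with eigenvalue $\lambda>0$. Let $\nu_0$ put mass $w_i$ at $x_i$ for even $i$, and let $\nu_1$ do so for odd $i$. Multiplying the display by $w_i$ and summing gives

$$\int A(-x)\,d(\nu_0+\nu_1)=\lambda\big(\nu_0(A)-\nu_1(A)\big).$$

For even $Q$ and odd $P$, this reads

$$(\lambda-1)\nu_0(Q)=(\lambda+1)\nu_1(Q),\qquad(\lambda+1)\nu_0(P)=(\lambda-1)\nu_1(P).$$

Taking $Q=1$ shows that $\lambda>1$. Thus $\nu_-:=(\lambda-1)\nu_0$ and $\nu_+:=(\lambda+1)\nu_1$ satisfy (6), with the constant $(\lambda+1)^2/(\lambda-1)^2$ in place of $\Lambda_k$.

To identify this constant, let $Q^*$ and $P^*$ be the even and odd parts of $\prod_i(\omega_i+x)^2$. Then $Q^*>0$ and $P^*/Q^*=(1-\phi_k^2)/(1+\phi_k^2)$. This ratio is $1$ on the support of $\nu_+$ and $1/\Lambda_k$ on that of $\nu_-$. Hence

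$$\nu_+(P^*)=\nu_+(Q^*)=\nu_-(Q^*)=\Lambda_k\,\nu_-(P^*)>0.\qquad\square$$

**Proposition 5.** *Let $P$ and $Q\not\equiv0$ be real polynomials of degree at most $2k_\ell$ in $y_\ell$, for $\ell=1,\dots,L$, and let $P/Q$ be odd in each variable. If $|P/Q-1|\le\beta$ at all points of $\mathcal I^L$ where $Q\ne0$, then*

$$\beta\ge\tanh\Big(\sum_{\ell=1}^L\operatorname{artanh}Z_{k_\ell}\Big). \tag{7}$$

*Equality is attained by a constant multiple of $\prod_\ell\big(1-\phi_{k_\ell}^2(y_\ell)\big)/\big(1+\phi_{k_\ell}^2(y_\ell)\big)$.*

*Proof.* Assume $\beta<1$ and cancel common factors. By continuity, $|P-Q|\le\beta|Q|$ on all of $\mathcal I^L$.

First, $Q$ does not change sign on $\mathcal I^L$. Otherwise, take two generic interior points with opposite signs and move from one to the other a coordinate at a time. One of these moves changes the sign, say that of $y_1$. Then, for all $\mathbf y'=(y_2,\dots,y_L)$ in an open set, $Q(\cdot,\mathbf y')$ has a root in $\mathcal I$. This is also a root of $P(\cdot,\mathbf y')$. By Gauss's lemma and coprimality, there are polynomials $U,V$ with $UP+VQ=D(\mathbf y')\not\equiv0$. But $D$ vanishes on the open set, a contradiction. We may therefore assume

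$$Q\ge0,\qquad(1-\beta)Q\le P\le(1+\beta)Q\quad\text{on }\mathcal I^L. \tag{8}$$

A reduced fraction is unique up to a scalar, so negating $y_\ell$ sends $Q$ to $\pm Q$. Thus, in each variable, one of $P,Q$ is even and the other is odd.

Consider the $2^L$ product measures $\sigma$ whose $\ell$th factor is $\nu_+$ or $\nu_-$ from Lemma 4, with $k=k_\ell$. By (6), the numbers $\sigma(Q)$ are positive multiples of one another. They are not all zero, because $Q$ cannot vanish on a grid with $2k_\ell+1$ points in coordinate $\ell$. So all are positive, and (8) places every ratio $\sigma(P)/\sigma(Q)$ in $[1-\beta,1+\beta]$.

Changing the $\ell$th factor from $\nu_-$ to $\nu_+$ multiplies this ratio by $\Lambda_{k_\ell}$ if $P$ is odd in $y_\ell$, and divides it by $\Lambda_{k_\ell}$ otherwise. Comparing the largest and smallest ratios gives

$$\frac{1+\beta}{1-\beta}\ge\prod_\ell\Lambda_{k_\ell},$$

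which is (7). The stated product takes values in $[\prod_\ell\Lambda_{k_\ell}^{-1},1]$. Scaling this interval to have midpoint one gives equality. □

## 5. Lower Bounds for Linear Algorithms

**Proposition 6.** *Assume (a1)–(a2) and $p=1$. Let $\mathcal C_1,\dots,\mathcal C_L$ be pairwise disjoint cuts, each separating sensor $j$ from all informative sensors. Every linear algorithm with budget $m$ has*

$$\beta_j\ge\tanh\Big(\sum_{\ell=1}^L\operatorname{artanh}Z_{m|\mathcal C_\ell|}\Big). \tag{9}$$

*Proof.* If $\beta_j$ is finite, apply Lemma 3 with input $s_0$, output $E[s_j(t)]$, and $T_0=1$. Then apply Proposition 5 with $k_\ell=m|\mathcal C_\ell|$. □

For fixed $m$ and $\delta$, the bound tends to one along any growing sequence of disjoint cuts of bounded size. Far along a chain, or a strip of fixed width, the worst-case bias therefore approaches that of reporting zero.

The next result treats a single cut in any dimension, including algorithms that mix coordinates.

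**Proposition 7.** *Under (a1), every linear algorithm with budget $m$ satisfies the following, for every $p$.*

*(i) If (a2) holds and a cut of $\kappa$ links separates $j$ from all informative sensors, then $\beta_j\ge q^{2m\kappa}$.*

*(ii) If all $\mathbf R_j\succ\mathbf 0$ and the network has a cut of $\kappa$ links, then $\beta_{\rm net}\ge q^{m\kappa}$.*

*Proof.* Let $\beta$ be the quantity in question, and assume $\beta<1$. Apply Lemma 3 with $L=1$.

For (i), take input $\mathbf s_0$, output $E[\mathbf s_j]$, $d=p$, and $\mathbf T_0=-\mathbf T_1=\mathbf I_p$. For (ii), choose $i$ and $j$ on opposite sides of the cut. Take input $(\boldsymbol\theta_i,\boldsymbol\theta_j)$ with all other $\boldsymbol\theta$'s zero, output $(E[\mathbf s_i],E[\mathbf s_j])$, $d=2p$, and

$$\mathbf T_0=\begin{bmatrix}\mathbf I&\mathbf I\\\mathbf I&\mathbf I\end{bmatrix},\qquad\mathbf T_1=\begin{bmatrix}\mathbf I&-\mathbf I\\-\mathbf I&\mathbf I\end{bmatrix}.$$

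In both cases $\mathbf T_0-\mathbf T_1$ is twice an orthogonal matrix. On $\mathcal I$, away from the zeros of $Q$, the singular values of $\mathbf T_0-\mathbf T$ are at most $\beta$. Those of $\mathbf T_1-\mathbf T$ are therefore at least $2-\beta>1$. Hence

$$\psi:=\det(\mathbf T_0-\mathbf T)/\det(\mathbf T_1-\mathbf T)$$

satisfies $|\psi|\le\beta^d$ on $\mathcal I$.

By Lemma 3(iii), negating $y$ exchanges the two determinants up to sign, so $|\psi(-y)|=1/|\psi(y)|$. By Lemma 3(ii), $\psi$ is a ratio of polynomials of degree at most $n=2mp\kappa$. Now (5) and (Z2) give $\beta^{2d}\ge Z_n\ge q^{2n}$. □

*Remark 8 (Reciprocity).* Orders of accuracy beyond the first require reciprocity. In the setting of Proposition 6, suppose the two directions may have different gains. Give each cut gain $\lambda$ toward $j$ and $1/\lambda$ in the other direction. Rescaling the variables on $j$'s side shows that each cut multiplies $E[s_j(t)]$ by exactly $\lambda$. Taking $\lambda=(1+\delta)^{\pm1}$ gives $\beta_j\ge\tanh(L\ln(1+\delta))$ for every $m$.

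## 6. Algorithms That Attain the Bounds

### 6.1. Algorithm Construction

All the algorithms are assembled by placing slow feedback around stable subsystems. The next lemma, proved in Appendix B, justifies each such step.

**Lemma 9.** *Consider*

$$\mathbf w(t+1)=\mathbf{Aw}(t)+\mathbf{Bu}(t),\qquad\mathbf u(t+1)=\mathbf u(t)-\alpha[\mathbf N(t)\mathbf u(t)+\mathbf{Cw}(t)].$$

*Here $\mathbf A,\mathbf B,\mathbf C$ depend continuously on $\mathbf g$, while the $\mathbf N(t)$ are i.i.d., square integrable, and do not depend on $\mathbf g$. Suppose that for all admissible gains $\mathbf A$ is stable and all eigenvalues of*

$$\mathbf H:=E[\mathbf N]+\mathbf C(\mathbf I-\mathbf A)^{-1}\mathbf B$$

*have positive real part. Then, for all sufficiently small $\alpha>0$, the system is mean-square exponentially stable, uniformly in $\mathbf g$. Additive inputs with bounded second moments leave the second moments of the state bounded, provided $\mathbf N(t)$ remains independent of the current state.*

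A *channel of gain $f=f(\mathbf g)>0$* between two sensors is a distributed linear time-invariant system with one input and one output at each end. It must be stable for all admissible gains, its outputs must be functions of its state, and its steady-state transfer matrix must be $f\mathbf X$. Vectors are processed coordinatewise. The *mismatch* of the channel is

$$\chi:=\frac{1-f}{1+f},\qquad\text{so that}\qquad\operatorname{artanh}\chi=-\tfrac12\ln f.$$

For example, send one vector each way over a link, divide it by a constant $\omega>0$, and store it. This is a channel with mismatch $(\omega-g)/(\omega+g)$.

**Lemma 10.** *Channels can be combined as follows, without additional messages.*

*(S) Two channels joined at a middle sensor give a channel of gain $f_1f_2$.*

*(P) Two channels with the same ends give a channel of mismatch $\chi_1\chi_2$.*

*(W) A channel between $i$ and $j$ gives a stable two-port with inputs $a_i,a_j$ and steady-state outputs*

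$$b_j=\tau a_i+\varrho a_j,\quad b_i=\tau a_j-\varrho a_i,\qquad\tau=\frac{1-\chi^2}{1+\chi^2},\quad\varrho=\frac{2\chi}{1+\chi^2}. \tag{10}$$

*In particular, $\tau^2+\varrho^2=1$.*

*Proof.* In each case, stability follows from Lemma 9 with $\mathbf w$ the state of the given channels. A hat marks a signal received from the other end through a channel.

(S) The middle sensor keeps two registers. Each is the input of one channel and is relaxed, with step $\alpha$, toward the output of the other. In steady state a channel returns nothing to its sender. So $\mathbf H=\mathbf I$, and the gains multiply.

(P) Each end, with input $a$, sends $u$ through the first channel and $v$ through the second. It runs

$$u\leftarrow u+\alpha(a-u-\hat v),\qquad v\leftarrow v+\alpha(a-v+\hat u),$$

and outputs $\hat u+\hat v$. Here

$$\mathbf H=\begin{bmatrix}\mathbf I&f_2\mathbf X\\-f_1\mathbf X&\mathbf I\end{bmatrix}$$

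has eigenvalues $1\pm\mathrm i\sqrt{f_1f_2}$. At equilibrium,

$$\mathbf u=\frac{(\mathbf I-f_2\mathbf X)\mathbf a}{1+f_1f_2},\qquad\mathbf v=\frac{(\mathbf I+f_1\mathbf X)\mathbf a}{1+f_1f_2}.$$

The output is $f\mathbf{Xa}$ with $f=(f_1+f_2)/(1+f_1f_2)$, whose mismatch is $\chi_1\chi_2$.

(W) The ends send $u_i$ and $u_j$ and run

$$u_i\leftarrow u_i+\alpha(a_i-u_i-\hat u_j),\qquad u_j\leftarrow u_j+\alpha(a_j-u_j+\hat u_i).$$

They output $b_i=\hat u_j-u_i$ and $b_j=u_j+\hat u_i$. The eigenvalues of $\mathbf H$ are $1\pm\mathrm if$. The equilibrium is $u_i=(a_i-fa_j)/(1+f^2)$ and $u_j=(fa_i+a_j)/(1+f^2)$, which gives (10). □

Apply (P) repeatedly to $m$ messages on one link, using the constants $\omega_1,\dots,\omega_m$ of (Z1). The result is an *equalized link*, a channel whose mismatch satisfies

$$|\chi|=|\phi_m(g)|\le\zeta:=\sqrt{Z_m}.$$

Both ends run the same recursions, with coefficients that depend only on $m$ and $\delta$.

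### 6.2. Networks with One Informative Sensor

Let $\beta_j^\star$ be the infimum of $\beta_j$ over linear algorithms with budget $m$.

**Proposition 11.** *Assume (a1)–(a2), $p=1$, and that only sensor 1 is informative.*

*(i) On a tree, if $j$ is $d$ hops from sensor 1, then*

$$\beta_j^\star=\tanh(d\operatorname{artanh}Z_m).$$

*One algorithm attains this value at all sensors simultaneously.*

*(ii) On any network, take a largest family of link-disjoint paths from 1 to $j\ne1$, with lengths $d_1,\dots,d_\kappa$. Then*

$$Z_{m\kappa}\le\beta_j^\star\le4^\kappa(d_1\cdots d_\kappa)^2Z_{m\kappa}.$$

*(iii) On the grid $\{0,\dots,n\}^2$ with $n\ge2$, let sensors 1 and $j$ be opposite corners. If $Z_m\le1/576$, then, for every $n$,*

$$Z_m^2/16\le\beta_j^\star\le5\cdot10^4\,Z_m^2.$$

*All upper bounds are achieved by algorithms that are mean-square stable for all admissible gains.*

*Proof.* The lower bounds follow from (9). For (i), use the $d$ links on the path to $j$. For (ii), use a cut of size $\kappa$, which exists by Menger's theorem. For (iii), use the two links at a corner, together with $Z_{2m}\ge q^{4m}\ge Z_m^2/16$.

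For the upper bounds, sensor 1 runs ordinary LMS with a small step-size. Its estimate, whose mean tends to $s_0$, drives a stable linear network.

(i) Put a two-port (W) on every equalized link. The parent supplies its signal and ignores its own output. The child supplies zero and forwards its output. This interconnection is feedforward, hence stable. By (10), its gain at depth $d$ lies in $[\Lambda_m^{-d},1]$. Multiplying the local output by $2/(1+\Lambda_m^{-d})$ gives the stated bias.

(ii) Apply (S) along each path and (P) across the paths. The resulting channel has

$$|\chi|\le\bar\chi:=\prod_\ell\tanh(d_\ell\operatorname{artanh}\zeta)\le\zeta^\kappa\prod_\ell d_\ell.$$

Apply (W) with $a_j=0$, and multiply $b_j$ by $1+\bar\chi^2$. The bias is at most $\bar\chi^2$. Finally, $Z_m^\kappa\le4^\kappa Z_{m\kappa}$ by (Z2).

(iii) The construction is given in Appendix C. □

### 6.3. A Fully Distributed Algorithm

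The next algorithm uses no routes and no knowledge of which sensors are informative. Multiply the outputs of each equalized link by $(1-\zeta)^2/(1+\zeta)^2$. This adds $2\operatorname{artanh}\zeta$ to $\operatorname{artanh}\chi$, so the resulting channels satisfy

$$\zeta\le\chi_{ij}\le3\zeta,\qquad0<f_{ij}<1. \tag{11}$$

> **Algorithm 1: Equalized D-LMS.** At time $t$, each sensor $j$ feeds $\mathbf s_j(t)+\mathbf v_j^i(t)$ to its channel toward each $i\in\mathcal N_j$ and reads the output $\mathbf o_j^i(t)$. With $e_j(t+1):=x_j(t+1)-\mathbf h_j^T(t+1)\mathbf s_j(t)$, it updates
>
> $$\mathbf v_j^i(t+1)=\mathbf v_j^i(t)+\alpha\big[\mathbf s_j(t)-\mathbf v_j^i(t)-\mathbf o_j^i(t)\big],$$
>
> $$\mathbf s_j(t+1)=\mathbf s_j(t)+\mu\Big[2\mathbf h_j(t+1)e_j(t+1)-c\sum_{i\in\mathcal N_j}\mathbf v_j^i(t)\Big].$$

**Proposition 12.** *Assume (a1), and let $c\in\{\zeta,1\}$. Choose $\alpha$ sufficiently small, and then $\mu$ sufficiently small. For all admissible gains, all variables and messages of Algorithm 1 have bounded second moments and convergent means. Moreover:*

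*(i) if (a2) holds and $c=\zeta$, then $\max_j\beta_j\le Cq^{2m}$;*

*(ii) if all $\mathbf R_j\succ\mathbf 0$ and $c=1$, then $\beta_{\rm net}\le Cq^m$.*

*The constant $C$ depends only on the graph and the $\mathbf R_j$. Up to this constant, both bounds match Proposition 7 with $\kappa=1$, for all $m$ and $\delta$.*

*Proof.* For the multiplier recursion on one link, $\mathbf H=\mathbf I+f_{ij}\mathbf X\succ\mathbf 0$ by (11). By Lemma 9 this subsystem is stable for small $\alpha$. Its equilibrium for constant estimates is

$$\mathbf v_j^i=\frac{\chi_{ij}}2(\mathbf s_j+\mathbf s_i)+\frac1{2\chi_{ij}}(\mathbf s_j-\mathbf s_i).$$

Summing the two terms over $i\in\mathcal N_j$ defines symmetric matrices $\mathbf K_+$ and $\mathbf K_-$, the latter a weighted Laplacian. With $d_{\max}$ the largest degree, (11) gives

$$\mathbf 0\preceq\mathbf K_+\preceq3\zeta d_{\max}\mathbf I,\qquad\mathbf K_-\succeq\mathbf L/(6\zeta).$$

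Let $\mathbf R_h$ be the block diagonal matrix of the $\mathbf R_j$. Since $c\ge\zeta$, the estimate recursion has

$$\mathbf H=2\mathbf R_h+c(\mathbf K_++\mathbf K_-)\succeq2\mathbf R_h+\mathbf L/6\succeq\lambda_0\mathbf I.$$

Here $\lambda_0>0$ because the graph is connected and $\mathbf R\succ\mathbf 0$. Lemma 9 gives stability.

The limiting mean is $2\mathbf H^{-1}\mathbf r$. Its deviation $\mathbf b$ from $\mathbf 1_J\otimes\hat{\mathbf s}$ satisfies

$$\mathbf{Hb}=2\mathbf d-c\mathbf K_+(\mathbf 1_J\otimes\hat{\mathbf s}),\qquad\mathbf d_j:=\mathbf r_j-\mathbf R_j\hat{\mathbf s}.$$

In case (i), $\mathbf d=\mathbf 0$, so $\|\mathbf b\|\le3d_{\max}\sqrt J\,\zeta^2\|\mathbf s_0\|/\lambda_0$.

In case (ii), $\sum_j\mathbf d_j=\mathbf 0$. Hence $\mathbf K_-\mathbf w=2\mathbf d$ has a solution with $\|\mathbf w\|\le12\zeta\|\mathbf d\|/\lambda_2$, where $\lambda_2$ is the least positive eigenvalue of $\mathbf L$. Then

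$$\mathbf H(\mathbf b-\mathbf w)=-(2\mathbf R_h+\mathbf K_+)\mathbf w-\mathbf K_+(\mathbf 1_J\otimes\hat{\mathbf s}).$$

Both $\mathbf d$ and $\hat{\mathbf s}$ are fixed linear functions of $\boldsymbol\theta$, and $\zeta<1$. Thus $\|\mathbf b\|\le C'\zeta\|\boldsymbol\theta\|$. Both claims now follow from $\zeta\le2q^m$. □

By Lemma 9, second moments also stay bounded if $\mathbf s_0$ follows the stable autoregressive model of [1], independently of the regressors.

*Remark 13 (Mean-square deviation).* The mean-square deviation (MSD) is always at least the squared bias. For the algorithms above, under (a1), the difference can be made arbitrarily small. The centered state obeys a stable constant-coefficient recursion driven by martingale differences of bounded variance. Its impulse response is summable, uniformly in the gains. Pass each estimate through a local smoother with impulse response $\rho(1-\rho)^t$, whose squared $\ell^2$ norm is at most $\rho$. The limiting mean is unchanged, and Young's inequality bounds the variance by $O(\rho)$. In Proposition 11(i), the infimum of the worst-case steady-state MSD is therefore exactly $s_0^2\tanh^2(d\operatorname{artanh}Z_m)$.

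### 6.4. Numerical Example

Take gains known to within $\pm50\%$ and the per-link traffic of D-LMS, so $\delta=1/2$ and $m=2$. Then $Z_2\approx1.29\times10^{-3}<1/576$. By Proposition 11, the least worst-case bias along a chain is about $0.13\%$ after one hop, $13\%$ after 100 hops, and $86\%$ after 1000 hops. Between opposite corners of a square grid, it is below $9\%$ at every size.

## 7. Concluding Remarks

Additive link noise need not bias a linear constant-coefficient estimator. Unknown reciprocal gains must do so whenever information has to cross a link. For a scalar parameter and one informative sensor, the least bias was found exactly on trees. It was found up to constants for a designated sensor on any fixed network, and up to absolute constants between opposite corners of a grid with $Z_m$ small.

Three questions remain. First, for one algorithm serving all sensors of a network with minimum cut $\kappa>1$, the best $\beta_{\rm net}$ is only located between the orders $q^{m\kappa}$ and $q^m$. Second, accumulation over many cuts was proved only for $p=1$. Third, the constructions use nested small step-sizes, and their convergence and tracking speeds have not been quantified.

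## Appendices

### A. Proof of Lemma 3

Stack (2) over the sensors, and put $\mathbf M(z,\mathbf y):=\mathbf I-z\mathbf A-\mathbf A'-\mathbf B(\mathbf y)$ and $\Delta:=\det\mathbf M$. Acyclicity gives $\Delta(0,\mathbf y)=1$. For constant output and input matrices $\mathbf C$ and $\mathbf D$, and small $z$,

$$(1-z)\sum_{t\ge0}z^t\mathbf o(t)=\mathbf T(z,\mathbf y)\mathbf u,\qquad\mathbf T(z,\mathbf y):=\mathbf C\mathbf M^{-1}\mathbf D.$$

For $\mathbf y\in\mathcal I^L$ the sequence $\mathbf o(t)$ is bounded, so the identity extends to $|z|<1$. The left side is an Abel mean. Hence

$$\limsup_{z\uparrow1}\|(\mathbf T(z,\mathbf y)-\mathbf T_0)\mathbf u\|\le\beta\|\mathbf u\|. \tag{A.1}$$

Write $\Delta=(1-z)^k\Delta_0$ with $Q(\mathbf y):=\Delta_0(1,\mathbf y)\not\equiv0$. Each entry of $\Delta\mathbf T$ is a polynomial that is $O((1-z)^k)$ for every $\mathbf y\in\mathcal I^L$. Since $\mathcal I^L$ has interior, that polynomial is divisible by $(1-z)^k$. So $\mathbf T(\mathbf y):=\lim_{z\to1}\mathbf T(z,\mathbf y)$ exists wherever $Q\ne0$ and is rational. Now (A.1) gives (i).

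The coefficient of $y_\ell$ in $\mathbf M$ has rank at most $2mp|\mathcal C_\ell|$. This rank bounds the degree in $y_\ell$ of $\Delta$, and also that of

$$\Delta\det(\mathbf S-\mathbf T(z,\mathbf y))=\det\begin{bmatrix}\mathbf M&\mathbf D\\\mathbf C&\mathbf S\end{bmatrix}.$$

The last polynomial is divisible by $(1-z)^k$ for the same reason as before. Dividing and setting $z=1$ gives (ii).

Let $\boldsymbol\Sigma$ negate all variables on one side of $\mathcal C_\ell$. Negating $y_\ell$ changes $\mathbf M$ into $\boldsymbol\Sigma\mathbf M\boldsymbol\Sigma$, and hence $\mathbf M^{-1}$ into $\boldsymbol\Sigma\mathbf M^{-1}\boldsymbol\Sigma$. This gives (iii). □

### B. Proof of Lemma 9

Put $\boldsymbol\Gamma:=(\mathbf I-\mathbf A)^{-1}\mathbf B$, $\tilde{\mathbf w}:=\mathbf w-\boldsymbol\Gamma\mathbf u$, and $\mathbf d:=(\mathbf N(t)+\mathbf C\boldsymbol\Gamma)\mathbf u+\mathbf C\tilde{\mathbf w}$. One step of the system is

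$$\mathbf u^+=\mathbf u-\alpha\mathbf d,\qquad\tilde{\mathbf w}^+=\mathbf A\tilde{\mathbf w}+\alpha\boldsymbol\Gamma\mathbf d.$$

Let $\mathbf P_1,\mathbf P_2\succ\mathbf 0$ solve $\mathbf H^T\mathbf P_1+\mathbf P_1\mathbf H=\mathbf I$ and $\mathbf P_2-\mathbf A^T\mathbf P_2\mathbf A=\mathbf I$. Both are continuous on the compact set of gains. For $V:=\mathbf u^T\mathbf P_1\mathbf u+\tilde{\mathbf w}^T\mathbf P_2\tilde{\mathbf w}$ and $\alpha\le1$, expansion gives

$$E[V^+\mid\mathbf u,\mathbf w]\le V-\alpha\|\mathbf u\|^2-\|\tilde{\mathbf w}\|^2+C_0\alpha\|\tilde{\mathbf w}\|(\|\mathbf u\|+\|\tilde{\mathbf w}\|)+C_0\alpha^2\|\mathbf u\|^2,$$

with $C_0$ independent of $\mathbf g$ and $\alpha$. The cross term is at most $\frac12\|\tilde{\mathbf w}\|^2+\frac12C_0^2\alpha^2\|\mathbf u\|^2$. For small $\alpha$, the right side is therefore at most $(1-c_0\alpha)V$, with a uniform $c_0>0$. The claim about inputs follows from the triangle inequality for the norm $(E[V])^{1/2}$. □

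### C. Proof of the Upper Bound in Proposition 11(iii)

*Construction.* Place sensor 1 at $(0,0)$ and sensor $j$ at $(n,n)$. Put a two-port (W) on every equalized link. For a directed link $e$ with reversal $\bar e$, let $a(e)$ be the input at its tail and $b(e)$ the output at its head. Call these signals *waves*, and set $\gamma:=8\zeta\le1/3$. By (10), in steady state

$$b(e)=\tau_ea(e)+\varrho_ea(\bar e),\qquad0<\tau_e=\tau_{\bar e}\le1,\quad\varrho_{\bar e}=-\varrho_e,\quad|\varrho_e|\le\gamma/4. \tag{C.1}$$

Partition the directed links into the following tracks:

- the counterclockwise boundary of each unit square;
- the path $P_1$ from $(0,0)$ up the left side and along the top to $(n,n)$;
- the path $P_2$ from $(n,n)$ down the right side and along the bottom to $(0,0)$.

Along each track, require the output of a link to be the input of the next, with a sign reversal at one corner of each square. Feed a signal $x$ into $P_1$ and zero into $P_2$. Let $y$ and $y'$ be the final outputs of $P_1$ and $P_2$. Sensor $j$ reports $y$. We first bound an arbitrary real solution of these steady-state equations.

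*A potential function.* The quantity $b(e)^2-a(e)^2$ changes sign under reversal, because $\tau_e^2+\varrho_e^2=1$. It also sums to zero around each square. Therefore

$$b(e)^2-a(e)^2=\Psi(\text{head of }e)-\Psi(\text{tail of }e)$$

for some function $\Psi$ on the sensors. Along each track, the squared wave equals $\Psi$ plus a constant. In particular, $y^2+y'^2=x^2$.

*Decay into the interior.* Let $M$ be the largest wave modulus on $P_1\cup P_2$, and let $A_F$ be the largest on a square $F$. Follow (C.1) once around $F$, starting at any $e\in F$. The sign reversal gives

$$\Big(1+\prod_{e'\in F}\tau_{e'}\Big)|a(e)|\le\sum_{e'\in F}|\varrho_{e'}|\,|a(\bar e')|,\qquad\text{so}\qquad A_F\le\gamma\max_{e'\in F}|a(\bar e')|. \tag{C.2}$$

The square $F_{kl}=[k-1,k]\times[l-1,l]$ has *depth* $\min(k,l,n+1-k,n+1-l)$. Maximizing (C.2) over all squares gives $A_F\le\gamma M$. Induction then gives $A_F\le\gamma^dM$ for squares of depth at least $d$.

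The values of $\Psi$ at the corners of $F$ differ by at most $A_F^2$. Every square of nonmaximal depth shares a corner with a square one level deeper, and the deepest squares have a common corner. Hence

$$\max\Psi-\min\Psi\le2M^2\sum_{d\ge1}\gamma^{2d}\le\tfrac94\gamma^2M^2\le M^2/4.$$

It follows that $M^2\le x^2+M^2/4$, so $M^2\le\frac43x^2$. It also follows that every wave on $P_2$ has modulus at most $\frac32\gamma M$. When $x=0$, all waves vanish. The steady-state equations thus have a unique solution for every $x$.

*The returned wave.* The squares $F_{k+1,k}$, $1\le k<n$, join $(1,0)$ to $(n,n-1)$ through shared corners. At most two of them have any given depth. None has a side on $P_1$, so (C.2) gives $A_F\le\frac32\gamma^2M$ for each. Use this bound at depth one and $\gamma^dM$ at larger depths:

$$|\Psi(1,0)-\Psi(n,n-1)|\le2M^2\Big(\tfrac94\gamma^4+\sum_{d\ge2}\gamma^{2d}\Big)\le\tfrac{27}4\gamma^4M^2.$$

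By (C.1), the wave of $P_2$ at $(n,n-1)$ has modulus at most $\gamma^2M/4$. The last link of $P_2$, from $(1,0)$ to $(0,0)$, adds at most the same amount. Therefore

$$|y'|\le\Big(\sqrt{\tfrac{27}4+\tfrac1{16}}+\tfrac14\Big)\gamma^2M\le3\gamma^2M.$$

The gain $T:=y/x$ thus satisfies $0<1-12\gamma^4\le T^2\le1$.

These bounds hold for all mismatches in $[-\zeta,\zeta]$. The gain depends continuously on the mismatches and equals one when they vanish, so it is positive. Consequently,

$$|T-1|\le12\gamma^4=49152\,Z_m^2.$$

*Stable implementation.* Store each $a(e)$ in a register and relax it toward its prescribed value. In Lemma 9, $\mathbf H=\mathbf I-\boldsymbol\Pi\mathbf S$, where $\mathbf S$ is the orthogonal map (C.1) and $\boldsymbol\Pi$ is a signed partial permutation. The eigenvalues of $\boldsymbol\Pi\mathbf S$ lie in the closed unit disk. None equals one, by the uniqueness shown above. All eigenvalues of $\mathbf H$ therefore have positive real part, and a sufficiently small relaxation step is stable for all admissible gains. □

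## References

[1] G. Mateos, I. D. Schizas, and G. B. Giannakis, "Performance analysis of the consensus-based distributed LMS algorithm," *EURASIP Journal on Advances in Signal Processing*, vol. 2009, Article ID 981030, 2009.

[2] I. D. Schizas, A. Ribeiro, and G. B. Giannakis, "Consensus in ad hoc WSNs with noisy links—part I: distributed estimation of deterministic signals," *IEEE Transactions on Signal Processing*, vol. 56, no. 1, pp. 350–364, 2008.

[3] C. G. Lopes and A. H. Sayed, "Diffusion least-mean squares over adaptive networks: formulation and performance analysis," *IEEE Transactions on Signal Processing*, vol. 56, no. 7, pp. 3122–3136, 2008.

[4] R. Abdolee, B. Champagne, and A. H. Sayed, "Diffusion adaptation over multi-agent networks with wireless link impairments," arXiv:1507.05228, 2015.

[5] G. Scutari and S. Barbarossa, "Distributed consensus over wireless sensor networks affected by multipath fading," arXiv:0804.0506, 2008.

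[6] T. Charalambous, Z. Chen, and C. N. Hadjicostis, "Distributed average consensus in wireless multi-agent systems with over-the-air aggregation," arXiv:2507.22648, 2025.

[7] B. Bamieh, M. R. Jovanović, P. Mitra, and S. Patterson, "Coherence in large-scale networks: dimension-dependent limitations of local feedback," arXiv:1112.4011, 2011.

[8] N. I. Akhiezer, *Elements of the Theory of Elliptic Functions*, American Mathematical Society, 1990.

[9] B. Beckermann and A. Townsend, "On the singular values of matrices with displacement structure," arXiv:1609.09494, 2016.

[10] A. A. Sherstov, "The intersection of two halfspaces has high threshold degree," *Electronic Colloquium on Computational Complexity*, Report TR09-098, 2009.

[11] A. Fettweis, "Wave digital filters: theory and practice," *Proceedings of the IEEE*, vol. 74, no. 2, pp. 270–327, 1986.

[12] J. T. Chalker and P. D. Coddington, "Percolation, quantum tunnelling and the integer Hall effect," *Journal of Physics C*, vol. 21, pp. 2665–2679, 1988.
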